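\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{hypothesis}[thm]{Hypothesis}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\def\R{\mathbb R}
\def\Q{\mathbb Q}
\def\N{\mathbb N}
\def\E{\mathbb E}
\def\sha{\mathcal A}
\def\shb{\mathcal B}
\def\shc{\mathcal C}
\def\shk{\mathcal K}
\def\shl{\mathcal L}
\def\shp{\mathcal P}
\def\shs{\mathcal S}
\def\shz{\mathcal Z}
\def\eps{\varepsilon}
\def\Sig{\boldsymbol{\Sigma}^1_2}
\def\Del{\boldsymbol{\Delta}^1_2}
\def\1{\mathbf 1}

\begin{document}

\title{Isaacs' condition and the value of zero-sum stochastic differential games with Borel data: an independence theorem}
\author{Claude}
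\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider zero-sum stochastic differential games played in Borel feedback controls. The diffusion coefficient is uncontrolled, bounded, Lipschitz and non-degenerate, and the terminal cost is bounded and continuous. The drift and the running cost are bounded and Borel, with no continuity in the controls. We prove that the statement ``Isaacs' condition implies that the game has a value'' is equivalent to the Lebesgue measurability of all $\Del$ sets of reals. It is therefore independent of ZFC, if ZFC is consistent. The same equivalence holds for the passage from pointwise saddle points of the Hamiltonian to a saddle point of the game. It also holds for the Fleming--Souganidis theorem with bounded Borel data that are Lipschitz in the state. In both formulations, ZFC does prove that Isaacs' condition yields a value when the data are of Baire class one in each control; our counterexamples are of class two. For feedback games we show moreover, in ZFC, that the upper and lower values always solve Bellman--Isaacs equations with modified Hamiltonians, and that Isaacs' condition alone makes the usual Bellman--Isaacs equation well posed in a Sobolev class.
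\end{abstract}

\section{Introduction and problem formulation}\label{Intro}

The purpose of this paper is to decide whether Isaacs' condition suffices for a zero-sum stochastic differential game to have a value, when the data are not assumed to be continuous in the controls. The question comes from the verification theorem of Ciccarella and Russo \cite{CR}, which admits such data at the price of two measurability hypotheses. We show that the answer depends on the axioms of set theory, and we identify the exact axiom that is needed.

Fix a horizon $T>0$ and non-empty compact sets $U_1,U_2\subset\R^k$. We write $E=[0,T]\times\R^d$ and denote its points by $\xi=(s,x)$. The set $\shz_i$ of \emph{feedback controls} of Player $i$ consists of the Borel maps $z_i:E\to U_i$. Given a $d$-dimensional Brownian motion $W$ and $(t,x)\in E$, the state evolves according to
\begin{equation}\label{state}
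dy_s=f\big(s,y_s,z_1(s,y_s),z_2(s,y_s)\big)\,ds+\sigma(s,y_s)\,dW_s,\qquad y_t=x.
\end{equation}
Player 1 maximizes, and Player 2 minimizes, the payoff
\begin{equation}\label{payoff}
J(t,x;z_1,z_2)=\E\Big[\int_t^T l\big(s,y_s,z_1(s,y_s),z_2(s,y_s)\big)\,ds+g(y_T)\Big].
\end{equation}
By a \emph{feedback game} we mean any choice of these data which fulfills the following.

\begin{hypothesis}\label{HypA}
\begin{enumerate}
\item $\sigma:E\to\R^{d\times d}$ is bounded, Borel, and Lipschitz in $x$ uniformly in $s$. Moreover $\sigma\sigma^\top\ge c\,\mathrm{Id}$ for some $c>0$.
\item $f$ and $l$ are bounded and Borel on $E\times U_1\times U_2$, and $g$ is bounded and continuous.
\end{enumerate}
\end{hypothesis}

By \cite{Ver}, equation \eqref{state} then has a unique strong solution for every pair of feedback controls.

\begin{dfn}\label{Values}
The \textbf{upper} and \textbf{lower values} are
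\[
V^+(t,x)=\inf_{z_2\in\shz_2}\sup_{z_1\in\shz_1}J(t,x;z_1,z_2),\qquad
V^-(t,x)=\sup_{z_1\in\shz_1}\inf_{z_2\in\shz_2}J(t,x;z_1,z_2).
\]
The game \textbf{has a value} if $V^+=V^-$ on $E$. A pair $(z_1^\star,z_2^\star)$ is a \textbf{saddle point at} $(t,x)$ if
\[
J(t,x;z_1,z_2^\star)\le J(t,x;z_1^\star,z_2^\star)\le J(t,x;z_1^\star,z_2)
\qquad\text{for all } z_1\in\shz_1,\ z_2\in\shz_2 .
\]
It is a \textbf{saddle point} if this holds at every $(t,x)$.
\end{dfn}

Set $H_{CV}(\xi,p,u_1,u_2)=\langle f(\xi,u_1,u_2),p\rangle+l(\xi,u_1,u_2)$ and
\[
H^+(\xi,p)=\inf_{u_2}\sup_{u_1}H_{CV}(\xi,p,u_1,u_2),\qquad
H^-(\xi,p)=\sup_{u_1}\inf_{u_2}H_{CV}(\xi,p,u_1,u_2).
\]
With $\shl v=\partial_sv+\frac12\mathrm{Tr}[\sigma\sigma^\top\partial_{xx}v]$, the upper and lower Bellman--Isaacs equations are
\begin{equation}\label{BI}
\shl v+H^\pm(\cdot,\partial_xv)=0,\qquad v(T,\cdot)=g.
\end{equation}

\begin{dfn}\label{Isaacs}
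\textbf{Isaacs' condition} holds if $H^+=H^-$ everywhere. The common function is then denoted by $H$. We say that the condition is \textbf{attained} if $H_{CV}(\xi,p,\cdot,\cdot)$ has a saddle point in $U_1\times U_2$ for every $(\xi,p)$.
\end{dfn}

That Isaacs' condition implies the existence of a value is the basic principle of the theory. For feedback controls it goes back to Friedman \cite{Fr}, who used PDE methods, and to Hamad\`ene and Lepeltier \cite{HL}, who used backward SDEs. For controls played against non-anticipating strategies it is due to Elliott and Kalton \cite{EK} in the deterministic case, and to Fleming and Souganidis \cite{FS} in the stochastic one.

In the classical theory, continuity in the controls is what turns pointwise choices into measurable ones, for instance through the lemma of Bene\v s \cite{Be}. Theorem 3.23 of \cite{CR} does not ask for this continuity. It assumes instead that the Hamiltonians are Borel (Hypothesis 3.9 there), and that optimizers of the Hamiltonians can be selected so as to produce feedback controls (Hypothesis 3.17 there). These two assumptions are verified in \cite{CR} only when $H_{CV}$ is continuous in the controls.

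With a single player, such assumptions are removed by the theory of analytic sets, see \cite{BS}. For two players in discrete time, Nowak \cite{No} did so under semicontinuity and compactness on one side. Prikry and Sudderth \cite{PS} studied how the measurability, in a parameter, of the upper and lower values of a one-shot Borel game depends on axioms beyond ZFC. This is the earlier work closest to ours. Co-analytic sets and payoffs of Baire class one also appear in the recent study \cite{DE} of static Borel games.

To state our results, recall that a set is $\Sig$ if it is a projection of the complement of a projection of a Borel set. It is $\Del$ if both the set and its complement are $\Sig$. Consider the statement
\[
\text{\textbf{(M)}\qquad every $\Del$ subset of $\R$ is Lebesgue measurable.}
\]
It is false under G\"odel's axiom of constructibility $\mathsf{V}=\mathsf{L}$. It is true under Martin's axiom together with the negation of the continuum hypothesis.

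Our main result is Theorem \ref{Main}. It says that every feedback game fulfilling Isaacs' condition has a value \emph{if and only if} (M) holds. Likewise, every feedback game for which the condition is attained has a saddle point if and only if (M) holds. Theorem \ref{ThmEK} proves the first equivalence in the setting of \cite{FS}, for bounded Borel data which are Lipschitz in the state. There the diffusion may be controlled and degenerate.

The obstruction does not lie in the Hamiltonian or in the PDE. We prove in ZFC that, for a feedback game, Isaacs' condition forces $H$ to be Borel outside a null set, so that \eqref{BI} has a unique Sobolev solution $v$ (Corollary \ref{CorWell}). Yet, if (M) fails, there is a game whose state is a one-dimensional Brownian motion, whose running cost is independent of time and analytic in $x$, and for which
\[
H^+=H^-=0,\qquad v=0,\qquad V^\pm(t,x)=\pm(T-t).
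\]
Neither memory nor randomization reduces this gap (Remark \ref{RemRobust}).

We also give positive results within ZFC. For every feedback game, $V^+$ and $V^-$ are the unique Sobolev solutions of Bellman--Isaacs equations with \emph{essential} Hamiltonians (Theorem \ref{ThmValues}). Isaacs' condition implies the existence of a value if the data are of Baire class one in each control. It does so as well if the condition is preserved by forcing, in particular if it is provable in ZFC for explicitly coded data (Theorem \ref{Verification} and Remark \ref{RemProvable}). The counterexamples are of Baire class two, so the first of these results is sharp in the Baire hierarchy.

The paper is organized as follows. Section \ref{S2} collects the tools from set theory and PDEs, and treats static games depending on a parameter. Section \ref{S3} is devoted to feedback games: the main theorems are stated in Section \ref{S33} and the counterexamples are built in Section \ref{S34}. Section \ref{S4} deals with non-anticipating strategies.

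\section{Preliminaries and measurable selection}\label{S2}

\subsection{Preliminaries}

All proofs take place in ZFC. Unless another measure is named, ``null'' and ``a.e.'' refer to Lebesgue measure. We denote by $\shc=\{0,1\}^\N$ the Cantor space. For a compact metric space $Y$, $\shk(Y)$ is the space of its non-empty compact subsets with the Hausdorff metric, and $\shp(Y)$ is the space of its probability measures.

A real function is of \emph{Baire class one} if it is a pointwise limit of continuous functions. The preimages of open sets under such a function are $F_\sigma$. Semicontinuous functions, and functions of bounded variation on an interval, are examples. Pointwise limits of functions of class one form \emph{Baire class two}, which contains the indicators of $F_\sigma$ and of $G_\delta$ sets.

We use the following classical results, for which we refer to \cite{Ke}. Here $X$ and $Y$ are Polish spaces.
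\begin{itemize}
\item[(D1)] Analytic and co-analytic sets are universally measurable. Every analytic subset of $X$ is the projection of a $G_\delta$ subset of $X\times\shc$. Every $\Sig$ subset of $X$ is the projection of a co-analytic subset of $X\times\shc$. The class $\Sig$ is stable under Borel preimages.
\item[(D2)] (Jankov--von Neumann.) If $B\subset X\times Y$ is Borel, there is a universally measurable $\psi:X\to Y$ such that $(x,\psi(x))\in B$ whenever the section $B_x$ is non-empty. Given a $\sigma$-finite measure on $X$, the map $\psi$ agrees almost everywhere with a Borel map.
\item[(D3)] (Arsenin--Kunugui.) If $B\subset X\times Y$ is Borel and all its sections $B_x$ are $\sigma$-compact, then its projection on $X$ is Borel.
\item[(D4)] (Kond\^o.) Every co-analytic $B\subset X\times Y$ contains a co-analytic set which is the graph of a function defined on the projection of $B$.
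\item[(D5)] (Martin; \cite[Theorem 20.5]{Ke}.) Let two players alternate moves from an arbitrary set, a legal move being always available. If the set of plays won by the first player is Borel for the product of the discrete topologies, then one of the players has a winning strategy.
\item[(D6)] Any two atomless standard Borel probability spaces are isomorphic by a Borel bijection. In particular, the measurability of all $\Del$ (resp.\ $\Sig$) sets passes from $\R$ to every $\R^n$.
\end{itemize}
From axiomatic set theory we need the facts below. In a forcing extension, a Borel set or function is always interpreted through its Borel code.
\begin{itemize}
\item[(S1)] (G\"odel; \cite[Chapter 25]{Je}.) The set of constructible reals has a $\Sigma^1_2$ definition without parameters. The inner model $\mathsf L$ satisfies ZFC and $\mathsf V=\mathsf L$, and (M) is false in it.
\item[(S2)] (\cite{MS}, \cite[Chapter 16]{Je}.) There is a forcing extension in which Martin's axiom holds and the continuum hypothesis fails. In it, every $\Sig$ set is Lebesgue measurable.
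\item[(S3)] (Shoenfield; \cite[Chapter 25]{Je}.) A statement ``$\exists\alpha\,\forall\beta\ (\alpha,\beta)\in B$'', with $B$ a Borel subset of a product of Polish spaces, has the same truth value in the universe and in every forcing extension. If $B$ has a code in $\mathsf L$, it also has the same truth value in $\mathsf L$.
\end{itemize}

\subsection{Concept of PDE solution}

In this subsection $\sigma$ and $g$ are as in Hypothesis \ref{HypA}.

\begin{dfn}\label{DefSol}
Let $\shs$ be the space of bounded continuous functions $v$ on $E$ which, on $[0,T[\times\R^d$, belong to $C^{0,1}$ and to $W^{1,2}_{q,\mathrm{loc}}$ for every $q<\infty$, and satisfy
\[
|\partial_xv|+|\shl v|\le C(T-s)^{-1/2}\quad\text{a.e.}
\]
for some $C$. By convention $\partial_xv(T,\cdot)=0$. Given $\Psi:E\times\R^d\to\R$, a \textbf{solution} of
\begin{equation}\label{PDE}
\shl v+\Psi(\cdot,\partial_xv)=0,\qquad v(T,\cdot)=g,
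\end{equation}
is a function $v\in\shs$ with terminal value $g$ which satisfies the equation a.e. We call $\Psi$ \textbf{regular} if it is Borel, Lipschitz in $p$ uniformly in $\xi$, and $\Psi(\cdot,0)$ is bounded.
\end{dfn}

We recall the linear theory. Let $b$ be bounded and Borel, and let $dy_s=b(s,y_s)ds+\sigma(s,y_s)dW_s$, $y_t=x$. For $s>t$, the variable $y_s$ has a strictly positive density, see \cite{MPZ}. Hence the occupation measure of $(s,y_s)$ is equivalent to Lebesgue measure on $]t,T[\times\R^d$. For $v\in\shs$, the It\^o--Krylov formula \cite[Section 2.10]{Kr80} on $[t,T-\delta]$ gives, as $\delta\to0$,
\begin{equation}\label{Ito}
\E\,v(T,y_T)=v(t,x)+\E\int_t^T\big(\shl v+\langle b,\partial_xv\rangle\big)(s,y_s)\,ds .
\end{equation}
The transition operators $P_{t,s}$ corresponding to $b=0$ satisfy, see \cite{MPZ},
\begin{equation}\label{grad}
\|\partial_xP_{t,s}\phi\|_\infty\le C(s-t)^{-1/2}\|\phi\|_\infty .
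\end{equation}
Finally, if $\phi$ is Borel on $E$ and $|\phi|\le C(T-s)^{-1/2}$, then
\begin{equation}\label{mild}
u(t,\cdot)=P_{t,T}g+\int_t^TP_{t,s}\phi(s,\cdot)\,ds
\end{equation}
belongs to $\shs$ and $\shl u+\phi=0$ a.e. This follows by regularizing the data, from \eqref{grad} and the $W^{1,2}_q$ estimates of \cite{Kr07}.

\begin{prop}\label{PropPDE}
If $\Psi$ is regular, then \eqref{PDE} has a unique solution $v_\Psi$. If $\Psi'$ is also regular and $\Psi(\xi,\cdot)\le\Psi'(\xi,\cdot)$ for a.e.\ $\xi$, then $v_\Psi\le v_{\Psi'}$.
\end{prop}

\begin{proof}
Consider the Borel maps $\zeta:[0,T[\times\R^d\to\R^d$ for which the norm $\sup\,(T-s)^{1/2}e^{-\lambda(T-s)}|\zeta(s,x)|$ is finite. Send $\zeta$ to $\partial_xu$, where $u$ is given by \eqref{mild} with $\phi=\Psi(\cdot,\zeta)$. By \eqref{grad}, the Lipschitz constant of this map is at most
\[
C\sup_{\tau\le T}\ \tau^{1/2}\int_0^\tau r^{-1/2}(\tau-r)^{-1/2}e^{-\lambda r}dr\le C'\lambda^{-1/2}.
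\]
For large $\lambda$ it has a fixed point, which yields a solution.

Let $v$ and $v'$ be solutions for $\Psi$ and $\Psi'$, and let $w=v'-v$. Since $\Psi'$ is Lipschitz in $p$, there is a bounded Borel $b$ with $\Psi'(\cdot,\partial_xv')-\Psi'(\cdot,\partial_xv)=\langle b,\partial_xw\rangle$. Then $\shl w+\langle b,\partial_xw\rangle\le0$ a.e., and \eqref{Ito} gives $w\ge0$. This proves the comparison, hence uniqueness.
\end{proof}

\subsection{Static games depending on a parameter}

Let $D$ be either $E$ or $[0,T]$. Let $h:D\times U_1\times U_2\to\R$ be Borel, and bounded in $(u_1,u_2)$ for each $\xi\in D$. Put $h^+=\inf_{u_2}\sup_{u_1}h$ and $h^-=\sup_{u_1}\inf_{u_2}h$.

The functions $h^\pm$ are not known to be measurable, but a measurable function always lies between them. The idea is to let the players announce their actions one digit at a time. Sets defined by Borel games are known to be measurable, see \cite{FN,SV}. We give a direct proof by the Banach--Mazur technique used in \cite{SV}.

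\begin{prop}\label{PropBetween}
There is a Borel function $h^0$ on $D$ such that $h^-\le h^0\le h^+$ a.e.
\end{prop}

\begin{proof}
Fix $c\in\Q$ and set
\[
A_1=\{\xi:\exists u_1\,\forall u_2\ \ h(\xi,u_1,u_2)>c\},\qquad
A_2=\{\xi:\exists u_2\,\forall u_1\ \ h(\xi,u_1,u_2)\le c\}.
\]
We claim that every compact $K\subset D$ of positive measure contains a compact set of positive measure which meets $A_1$ or $A_2$ in a null set.

Fix continuous surjections $\iota_i:\shc\to U_i$. Consider the game in which Players I and II alternately play
\[
(K_0,\alpha_0),\ (K_1,\beta_0),\ (K_2,\alpha_1),\ (K_3,\beta_1),\ \dots
\]
Here $\alpha_n,\beta_n\in\{0,1\}$, and $K\supset K_0\supset K_1\supset\cdots$ are compact sets of positive measure with $\mathrm{diam}\,K_n\le2^{-n}$. Let $\xi$ be the point of $\bigcap_nK_n$. Player I wins if $h(\xi,\iota_1(\alpha),\iota_2(\beta))>c$. The triple $(\xi,\alpha,\beta)$ depends continuously on the play, so (D5) applies.

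Suppose that I has a winning strategy, with first move $(K_0,\alpha_0)$. Take a position consistent with this strategy which ends with a move of I, and let $K'$ be its last set. Fix a digit $e$. Consider all extensions of the position by a move of II with digit $e$, followed by the reply of I. Among them choose a maximal family whose last sets are pairwise disjoint. This family is countable. Its last sets cover $K'$ up to a null set: otherwise II could play a compact subset of the remainder, and the family would not be maximal.

Start from $(K_0,\alpha_0)$ and repeat this construction for both digits at each position obtained. This produces countably many positions, so the union $N$ of all the uncovered sets is null. Let $\xi\in K_0\setminus N$ and $\beta\in\shc$. By construction there is a play, consistent with the strategy, in which the digits of II are $\beta$ and all the sets contain $\xi$. Thus for every $u_2$ there is $u_1$ with $h(\xi,u_1,u_2)>c$, that is, $\xi\notin A_2$. Hence $K_0\cap A_2$ is null.

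If II has a winning strategy, the same argument, started from the empty position and with the roles exchanged, shows that $K\cap A_1$ is null. The claim is proved.

Now take a maximal disjoint family of compact sets of positive measure, each meeting $A_1$ or $A_2$ in a null set. It is countable and, by the claim, it covers $D$ up to a null set. Let $S_c$ be the union of its members which meet $A_2$ in a null set. Then $A_1\setminus S_c$ and $A_2\cap S_c$ are null. So, for a.e.\ $\xi$ and all $c\in\Q$, the inequality $c<h^-(\xi)$ implies $\xi\in S_c$, and $c>h^+(\xi)$ implies $\xi\notin S_c$. It remains to put $h^0(\xi)=\sup\{c\in\Q:\xi\in S_c\}$ where this is finite, and $h^0=0$ elsewhere.
\end{proof}

For $\eps\ge0$, we call $(a_1,a_2)\in U_1\times U_2$ an \emph{$\eps$-saddle at $\xi$} if
\begin{equation}\label{epssaddle}
h(\xi,u_1,a_2)\le h(\xi,a_1,u_2)+\eps\qquad\text{for all }(u_1,u_2)\in U_1\times U_2 .
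\end{equation}
The next proposition is a direct application of (D2)--(D4) and (S3).

\begin{prop}\label{PropSelect}
Let $\eps\ge0$, and suppose that there is an $\eps$-saddle at every $\xi\in D$. Assume one of the following.
\begin{itemize}
\item[(a)] (M) holds.
\item[(b)] $h$ is of Baire class one in each of $u_1$ and $u_2$, the other variables being fixed.
\item[(c)] The existence of an $\eps$-saddle at every $\xi$ remains true in every forcing extension.
\end{itemize}
Then there are Borel maps $z_i:D\to U_i$ such that $(z_1(\xi),z_2(\xi))$ is an $\eps$-saddle at a.e.\ $\xi$.
\end{prop}

\begin{proof}
Let $B$ be the set of $(\xi,a_1,a_2)$ fulfilling \eqref{epssaddle}. It is co-analytic and projects onto $D$.

(a) By (D4), $B$ contains the co-analytic graph of a map $\psi:D\to U_1\times U_2$. For $O$ open, $\psi^{-1}(O)$ and its complement $\psi^{-1}(O^c)$ are both projections of co-analytic sets. By (M) and (D6), $\psi$ is Lebesgue measurable, hence a.e.\ equal to a Borel map.

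(b) For each $c$, the Borel set $\{(\xi,a_1,u_2):h(\xi,a_1,u_2)<c\}$ has $\sigma$-compact sections in $u_2$. By (D3), the function $\inf_{u_2}h(\xi,a_1,u_2)$ is Borel. So is $\sup_{u_1}h(\xi,u_1,a_2)$. Therefore $B$ is Borel, and (D2) applies.

(c) Let $D_n=\{\xi\in D:|\xi|\le n\}$. Consider the statement: there is $K\in\shk(D_n\times U_1\times U_2)$ such that $K\subset B$ and the projection of $K$ covers $D_n$ up to measure $1/n$. The condition on the measure is Borel in $K$. The inclusion $K\subset B$ is a Borel condition quantified universally over $(\xi,a_1,a_2,u_1,u_2)$. So the statement has the form required in (S3). It holds in the extension given by (S2), by case (a) and Lusin's theorem applied there. Hence it is true. The union over $n$ of these compact sets is a Borel subset of $B$ with a.e.\ non-empty sections, and (D2) applies.
\end{proof}

\section{Application to game theory}\label{S3}

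Hypothesis \ref{HypA} is in force in the whole section.

\subsection{The fundamental lemma}

The identity below is the counterpart, for our class of solutions, of Lemma 3.15 of \cite{CR}. We need it for an arbitrary regular Hamiltonian.

\begin{lem}\label{Fund}
Let $\Psi$ be regular and $v=v_\Psi$. For all $(t,x)\in E$ and $z_i\in\shz_i$,
\[
J(t,x;z_1,z_2)=v(t,x)+\E\int_t^T\big[H_{CV}(\cdot,\partial_xv,z_1,z_2)-\Psi(\cdot,\partial_xv)\big](s,y_s)\,ds .
\]
\end{lem}

\begin{proof}
Apply \eqref{Ito} with $b=f(\cdot,z_1,z_2)$, use \eqref{PDE}, and add the expected running cost to both sides.
\end{proof}

\subsection{Essential Hamiltonians, upper and lower values}

For $z_1\in\shz_1$ and $z_2\in\shz_2$ set
\[
m^-_{z_1}(\xi,p)=\inf_{u_2}H_{CV}(\xi,p,z_1(\xi),u_2),\qquad
m^+_{z_2}(\xi,p)=\sup_{u_1}H_{CV}(\xi,p,u_1,z_2(\xi)).
\]
These functions are $\|f\|_\infty$-Lipschitz in $p$. They are Lebesgue measurable in $\xi$, because the sets $\{m^-_{z_1}(\cdot,p)<c\}$ and $\{m^+_{z_2}(\cdot,p)>c\}$ are analytic.

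\begin{dfn}\label{DefEss}
The \textbf{essential Hamiltonians} are given, for $p\in\Q^d$, by
\[
\widehat H^-(\cdot,p)=\operatorname*{ess\,sup}_{z_1\in\shz_1}m^-_{z_1}(\cdot,p),\qquad
\widehat H^+(\cdot,p)=\operatorname*{ess\,inf}_{z_2\in\shz_2}m^+_{z_2}(\cdot,p).
\]
\end{dfn}

We fix versions defined for all $p$. There is a sequence $(z^n)$ in $\shz_1$ which realizes the essential supremum for all $p\in\Q^d$. Outside a Borel null set $N\subset E$, all the functions $m^-_{z^n}(\cdot,p)$, $p\in\Q^d$, are Borel. By continuity in $p$, each $m^-_{z^n}$ is then Borel on $(E\setminus N)\times\R^d$. We put $\widehat H^-=\sup_nm^-_{z^n}$ there, and $\widehat H^-=0$ on $N\times\R^d$. We treat $\widehat H^+$ in the same way.

Both functions are regular. For given $z_1$ and $z_2$ we have, for a.e.\ $\xi$ and all $p$,
\begin{equation}\label{chain}
m^-_{z_1}\le\widehat H^-\le H^-\le H^+\le\widehat H^+\le m^+_{z_2}.
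\end{equation}

\begin{thm}\label{ThmValues}
For every feedback game, $V^\pm$ is the unique solution of
\[
\shl v+\widehat H^\pm(\cdot,\partial_xv)=0,\qquad v(T,\cdot)=g.
\]
In particular, the game has a value if and only if $\widehat H^+(\cdot,\partial_xV^-)=\widehat H^-(\cdot,\partial_xV^-)$ a.e.
\end{thm}

\begin{cor}\label{CorWell}
Suppose that a feedback game fulfills Isaacs' condition. Then there is a regular $\Psi$ such that $H(\xi,\cdot)=\Psi(\xi,\cdot)$ for a.e.\ $\xi$. Equation \eqref{BI} has a unique solution $v$, and $V^-\le v\le V^+$.
\end{cor}

\begin{proof}[Proof of Theorem \ref{ThmValues}]
Let $v=v_{\widehat H^-}$, $\zeta=\partial_xv$ and $\eps>0$. For $\xi\notin N$, let $n(\xi)$ be the first $n$ such that $m^-_{z^n}(\xi,\zeta(\xi))\ge\widehat H^-(\xi,\zeta(\xi))-\eps$. Put $n(\xi)=1$ on $N$. Then $z_1(\xi)=z^{n(\xi)}(\xi)$ is a feedback control. By Lemma \ref{Fund}, $J(\cdot\,;z_1,z_2)\ge v-\eps T$ for every $z_2$. Hence $V^-\ge v$.

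Conversely, let $z_1\in\shz_1$ be arbitrary. By \eqref{chain}, the Borel set
\[
\big\{(\xi,u_2):H_{CV}(\xi,\zeta(\xi),z_1(\xi),u_2)<\widehat H^-(\xi,\zeta(\xi))+\eps\big\}
\]
has a.e.\ non-empty sections. By (D2), some $z_2\in\shz_2$ takes its values a.e.\ in these sections. Lemma \ref{Fund} gives $J(\cdot\,;z_1,z_2)\le v+\eps T$. Hence $V^-\le v$.

The proof for $V^+$ is symmetric. The last assertion follows from uniqueness in Proposition \ref{PropPDE}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorWell}]
Apply Proposition \ref{PropBetween} to $H_{CV}(\cdot,p,\cdot,\cdot)$ for each $p\in\Q^d$. Outside a single Borel null set, all the functions $H(\cdot,p)$, $p\in\Q^d$, are then Borel. Since $H$ is Lipschitz in $p$, replacing it by $0$ over that set gives a regular $\Psi$. The rest follows from Proposition \ref{PropPDE}, \eqref{chain} and Theorem \ref{ThmValues}.
\end{proof}

\subsection{Verification theorem and value of the game}\label{S33}

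In the next statement, neither the measurability of $H$, nor the existence of selections, nor the solvability of \eqref{BI} is assumed.

\begin{thm}\label{Verification}
Consider a feedback game which fulfills Isaacs' condition. Assume one of the following.
\begin{itemize}
\item[(a)] (M) holds.
\item[(b)] $f$ and $l$ are of Baire class one in each control, the other variables being fixed.
\item[(c)] Isaacs' condition remains true in every forcing extension.
\end{itemize}
Then the following properties hold.
\begin{enumerate}
\item The game has a value, equal to the solution $v$ of \eqref{BI}.
\item If Isaacs' condition is attained (in case (c), in every forcing extension), then the game has a saddle point.
\end{enumerate}
\end{thm}

\begin{rem}\label{RemProvable}
Forcing extensions satisfy ZFC. So (c) holds whenever the data are given by recursive Borel codes and Isaacs' condition for them is a theorem of ZFC. For such data, any proof of Isaacs' condition in ZFC yields a proof that the value exists.
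\end{rem}

We now state the main result of the paper. It shows that alternative (a) cannot be weakened.

\begin{thm}\label{Main}
The following statements are equivalent.
\begin{enumerate}
\item Every feedback game which fulfills Isaacs' condition has a value.
\item Every feedback game for which Isaacs' condition is attained has a saddle point.
\item Every $\Del$ subset of $\R$ is Lebesgue measurable.
\end{enumerate}
\end{thm}

By (S1) and (S2) this has the following consequence.

\begin{cor}\label{CorIndep}
If ZFC is consistent, statements 1 and 2 of Theorem \ref{Main} can be neither proved nor refuted in ZFC.
\end{cor}

The usual route to the value is to show first, without Isaacs' condition, that $V^\pm$ solve \eqref{BI}. For Borel data that step needs a stronger axiom.

\begin{thm}\label{ThmSigma}
The following statements are equivalent.
\begin{enumerate}
\item For every feedback game, $V^+$ solves the upper equation \eqref{BI} and $V^-$ solves the lower one.
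\item Every $\Sig$ subset of $\R$ is Lebesgue measurable.
\end{enumerate}
\end{thm}

\begin{rem}
By \cite{IS}, (M) holds if and only if, for every real $a$, there is a random real over $\mathsf L[a]$. If ZFC is consistent, (M) does not imply the measurability of all $\Sig$ sets, see \cite[Chapter 9]{BJ}. So statement 1 of Theorem \ref{ThmSigma} is strictly stronger than statement 1 of Theorem \ref{Main}.
\end{rem}

Theorems \ref{Main} and \ref{ThmSigma} are proved at the end of Section \ref{S34}.

\begin{proof}[Proof of Theorem \ref{Verification}]
1. Let $p\in\Q^d$ and $\eps>0$. By Isaacs' condition, $h=H_{CV}(\cdot,p,\cdot,\cdot)$ has an $\eps$-saddle at every $\xi$. In case (c) this is so in every forcing extension. Proposition \ref{PropSelect} gives $z_1,z_2$ such that $m^+_{z_2}(\cdot,p)\le m^-_{z_1}(\cdot,p)+\eps$ a.e. By \eqref{chain} and continuity in $p$, we get $\widehat H^+(\xi,\cdot)=\widehat H^-(\xi,\cdot)$ for a.e.\ $\xi$. Theorem \ref{ThmValues} and Corollary \ref{CorWell} give $V^+=V^-=v$.

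2. Apply Proposition \ref{PropSelect} with $\eps=0$ to $h(\xi,u_1,u_2)=H_{CV}(\xi,\partial_xv(\xi),u_1,u_2)$. We obtain $z_1^\star,z_2^\star$ such that, for a.e.\ $\xi$ and all $u_1,u_2$,
\[
h(\xi,u_1,z_2^\star(\xi))\le H(\xi,\partial_xv(\xi))\le h(\xi,z_1^\star(\xi),u_2).
\]
By Lemma \ref{Fund}, $J(\cdot\,;z_1,z_2^\star)\le v\le J(\cdot\,;z_1^\star,z_2)$ for all $z_1,z_2$. Thus $(z_1^\star,z_2^\star)$ is a saddle point.
\end{proof}

\subsection{Games without a value}\label{S34}

\begin{thm}\label{Examples}
Let $d=1$ and $\sigma=1$.
\begin{enumerate}
\item Suppose that (M) fails. Then there is a feedback game with $f=g=0$, whose running cost is independent of time, real analytic in $x$ and of Baire class two, with the following properties. Isaacs' condition is attained, $H=0$, and $V^\pm(t,x)=\pm(T-t)$.
\item Suppose that (M) fails. Then there is a feedback game with $g(x)=\sin x$, and with $f,l$ depending only on the controls, with the following properties. Isaacs' condition is attained and the game has a value, but there is no saddle point at any $(t,x)$ with $t<T$.
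\item There is a single game, defined without parameters and with data of the form described in item 1, for which ZFC proves that $V^\pm(t,x)=\pm(T-t)$. If $\mathsf V=\mathsf L$, then Isaacs' condition is attained for this game, and $H=0$.
\end{enumerate}
\end{thm}

In the games of items 1 and 3, each player makes a claim about the current state and challenges the claim of the opponent. When Isaacs' condition holds, an irrefutable claim exists at every state. But every measurable way of producing claims is refutable almost everywhere.

Let $I=[-1,1]$. We call a co-analytic set $R\subset I\times\shc$ \emph{total} if it projects onto $I$. We call it \emph{negligible} if each of its compact subsets has a null projection on $I$. By (D1) and inner regularity, a negligible $R$ has the following property:
\begin{equation}\label{negl}
\nu(R)=0\ \text{ for every finite measure $\nu$ with absolutely continuous first marginal.}
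\end{equation}

\begin{lem}\label{LemR}
If (M) fails, there is a co-analytic set $R$ which is total and negligible.
\end{lem}

\begin{proof}
There is a non-measurable $\Del$ set $A\subset I$. Choose Borel sets $A_*\subset A\subset A^*$ which realize its inner and outer measures. Then $A^*\setminus A_*$ has positive measure, and its intersections with $A$ and with $A^c$ both have inner measure zero. By (D6) we may carry $A^*\setminus A_*$ onto $I$. This gives a partition of $I$ into two $\Sig$ sets $A_0,A_1$ of inner measure zero.

Let $\shc_i$ be the set of sequences in $\shc$ with first digit $i$. By (D1), $A_i$ is the projection of a co-analytic set $R_i\subset I\times\shc_i$. The set $R=R_0\cup R_1$ is total. If $K\subset R$ is compact, then $K\cap(I\times\shc_i)$ projects to a compact subset of $A_i$, which is null.
\end{proof}

We now associate a running cost with an arbitrary co-analytic $R\subset I\times\shc$. By (D1) there is a $G_\delta$ set $G\subset I\times\shc\times\shc$ such that
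\[
(a,w)\notin R\iff\exists r\in\shc\quad(a,w,r)\in G.
\]
Let $\shk=\shk(\shc\times\shc)$. This space is compact, metrizable and zero-dimensional. So we may regard it, like $\shc$, as a compact subset of $\R$. Define
\[
\Gamma=\big\{(a,w,K)\in I\times\shc\times\shk:\ \{a\}\times K\subset G\ \text{ and }\ (w,r)\in K\text{ for some }r\big\}.
\]
The first condition is $G_\delta$ and the second is closed, so $\Gamma$ is $G_\delta$. Moreover
\begin{equation}\label{RGamma}
(a,w)\notin R\iff\exists K\in\shk\quad(a,w,K)\in\Gamma .
\end{equation}
A \emph{claim} is a pair $\pi=(a,w)\in I\times\shc$. A \emph{challenge} is a pair $\chi=(\kappa,K)\in[0,1]\times\shk$. The score of $\pi$ against $\chi$ at the state $x\in\R$ is
\[
\varphi(x;\pi,\chi)=\1_{\Gamma^c}(a,w,K)\,e_\kappa(a-\tanh x),
\]
where $e_\kappa(\tau)=\exp(-\tau^2/\kappa)$ for $\kappa>0$, and $e_0=1$. The function $\varphi$ takes values in $[0,1]$, is real analytic in $x$, and is of Baire class two. By \eqref{RGamma},
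\begin{equation}\label{score}
\inf_\chi\varphi(x;\pi,\chi)=
\begin{cases}1&\text{if }a=\tanh x\text{ and }(a,w)\in R,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
Let $U\subset\R^4$ be the compact set of pairs $u=(\pi,\chi)$. For $u_i=(\pi_i,\chi_i)\in U$ put
\begin{equation}\label{lR}
l_R(x,u_1,u_2)=\varphi(x;\pi_1,\chi_2)-\varphi(x;\pi_2,\chi_1).
\end{equation}
This function is antisymmetric in $(u_1,u_2)$.

Suppose that $R$ is total. By \eqref{score}, for each $x$ some claim scores $1$ against every challenge. If $u^\star\in U$ contains that claim, then $l_R(x,u_1,u^\star)\le0\le l_R(x,u^\star,u_2)$ for all $u_1,u_2$. Hence
\begin{equation}\label{totalsaddle}
\text{if $R$ is total, then $l_R(x,\cdot,\cdot)$ has a saddle point, of value $0$, for every $x$.}
\end{equation}
A total $R$ also has the following weaker property:
\begin{equation}\label{survive}
\forall x\in\R\quad\forall\mu\in\shp([0,1]\times\shk)\quad\exists\pi\qquad\int\varphi(x;\pi,\chi)\,\mu(d\chi)=1 .
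\end{equation}

\begin{lem}\label{LemReply}
Suppose that $R$ is negligible and fulfills \eqref{survive}. For each $\eps>0$ there is a universally measurable map $\rho_\eps:\R\times\shp(U)\to U$ with the following property. If $(X,\mu)$ is a random element of $\R\times\shp(U)$, on any probability space, and $X$ has a density, then
\[
\int l_R\big(X,u,\rho_\eps(X,\mu)\big)\,\mu(du)\le-1+\eps\qquad\text{a.s.}
\]
\end{lem}

\begin{proof}
The set of $(x,\mu,u_2)$ such that $\int l_R(x,u,u_2)\mu(du)\le-1+\eps$ is Borel. Let $\rho_\eps$ be the selection given by (D2). We must show that the section of this set at $(X,\mu)$ is a.s.\ non-empty.

Denote by $\mu'$ and $\mu''$ the marginals of $\mu$ on claims and on challenges. The measure
\[
\nu(S)=\E\big[\mu'\big(S\cap\{a=\tanh X\}\big)\big],\qquad S\subset I\times\shc\ \text{Borel},
\]
has a first marginal dominated by the law of $\tanh X$. By \eqref{negl}, $R$ is contained in a $\nu$-null Borel set. Hence $\mu'(R\cap\{a=\tanh X\})=0$ a.s.

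Fix $(x,\mu)$ with this property and let $a_0=\tanh x$. Let $\mu_0$ be the restriction of $\mu'$ to $\{a=a_0\}$, seen as a measure on $\shc$. For $\mu_0$-almost every $w$ there is $r$ with $(a_0,w,r)\in G$. By (D2) and Lusin's theorem, there are a compact $F\subset\shc$ with $\mu_0(F^c)\le\eps/2$ and a continuous $r:F\to\shc$ such that $(a_0,w,r(w))\in G$ on $F$. Let $K$ be the graph of $r$, or any element of $\shk$ if $F$ is empty. Then $(a_0,w,K)\in\Gamma$ for all $w\in F$.

By dominated convergence there is $\kappa>0$ such that $\int_{\{a\ne a_0\}}e_\kappa(a-a_0)\,d\mu'\le\eps/2$. With $\chi_2=(\kappa,K)$ we obtain
\[
\int\varphi(x;\pi,\chi_2)\,\mu'(d\pi)\le\eps .
\]
By \eqref{survive} there is $\pi_2$ with $\int\varphi(x;\pi_2,\chi)\mu''(d\chi)=1$. The action $u_2=(\pi_2,\chi_2)$ belongs to the section.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Examples}]
1. Take $R$ from Lemma \ref{LemR}, and let $U_1=U_2=U$ and $l=l_R$. By \eqref{totalsaddle}, Isaacs' condition is attained and $H=0$.

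Let $z_1\in\shz_1$. Equip $E$ with a probability equivalent to Lebesgue measure, and apply Lemma \ref{LemReply} to $X(s,x)=x$ and $\mu(s,x)=\delta_{z_1(s,x)}$. Let $z_2\in\shz_2$ be a.e.\ equal to $\rho_\eps(X,\mu)$. Then $l_R(\cdot,z_1,z_2)\le-1+\eps$ a.e., so $J(t,x;z_1,z_2)\le(-1+\eps)(T-t)$. Since $l_R\ge-1$, this gives $V^-(t,x)=-(T-t)$. By antisymmetry, $V^+(t,x)=T-t$.

\medskip
2. With the same $R$, let Player 1 choose $(a,w)\in I\times\shc$ and Player 2 choose $K\in\shk$. Set
\[
f=a,\qquad l=-\tfrac12a^2-\1_\Gamma(a,w,K),\qquad g(x)=\sin x .
\]
Given $p$, let $a$ maximize $pa-a^2/2$ over $I$, and choose $w$ with $(a,w)\in R$. Together with any $K$, this is a saddle point of $H_{CV}$. In particular $H(p)=p^2/2$ for $|p|\le1$. Constant feedback controls show that $\widehat H^\pm=H$ a.e. By Theorem \ref{ThmValues} the game has a value, which solves \eqref{BI}. This value is
\[
v(t,x)=\log\E\exp\big(\sin(x+W_{T-t})\big),
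\]
since this function is smooth, satisfies $|\partial_xv|\le1$, and solves $\shl v+\frac12|\partial_xv|^2=0$.

Suppose that $z_1^\star=(a(\cdot),w(\cdot))$ is the first component of a saddle point at $(t,x)$, with $t<T$. Then $J(t,x;z_1^\star,z_2)\ge v(t,x)$ for every $z_2$. By \eqref{RGamma} and (D2), we may choose $z_2$ so that $(z_1^\star,z_2)\in\Gamma$ a.e.\ on the set $\{z_1^\star\notin R\}$. Lemma \ref{Fund} gives
\[
J(t,x;z_1^\star,z_2)=v(t,x)-\E\int_t^T\Big[\tfrac12(a-\partial_xv)^2+\1_\Gamma(z_1^\star,z_2)\Big](s,y_s)\,ds .
\]
The occupation measure is equivalent to Lebesgue measure. Therefore $a=\partial_xv$ and $z_1^\star\in R$ a.e.\ on $]t,T[\times\R$.

Let $\nu$ be the image under $z_1^\star$ of a probability equivalent to Lebesgue measure on that strip. Then $\nu(R)=1$. Each function $\partial_xv(s,\cdot)$ is real analytic and non-constant, so the first marginal of $\nu$ is absolutely continuous. This contradicts \eqref{negl}.

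\medskip
3. Let $T=1$. By (S1) there is a co-analytic $R$ whose projection is, provably, $I\cap\mathsf L$, and for which $G$ has a recursive code. We use the running cost $l_R$. If $\mathsf V=\mathsf L$, then $R$ is total, and \eqref{totalsaddle} applies.

The computation of $V^\pm$ in item 1 used only the hypotheses of Lemma \ref{LemReply}. It remains to prove these in ZFC. Statement \eqref{survive} holds in $\mathsf L$, where $R$ is total. Its negation has the form required in (S3). Hence \eqref{survive} is true.

Suppose that a compact $K\subset R$ has an uncountable projection. Then there is a continuous injection $j$ of $\shc$ into this projection. By (S3), the injectivity of $j$ and the statements ``$K\subset R$'' and ``$\forall\beta\in\shc\ \exists w\ (j(\beta),w)\in K$'' persist in a forcing extension which adds a new element $\beta$ of $\shc$. There $j(\beta)$ belongs to the projection of $R$. So it is constructible, and it lies in the ground model. Then so does $\beta$, which is absurd. Thus compact subsets of $R$ have countable projections, and $R$ is negligible.
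\end{proof}

\begin{rem}\label{RemRobust}
In items 1 and 3 the gap is not caused by the restriction to pure Markov controls. Let Player 1 use any progressively measurable $\shp(U)$-valued process $(\mu_s)$, on any stochastic basis. Apply Lemma \ref{LemReply} on $]t,T[\times\Omega$, with $X=y_s$. The reply $\rho_\eps(y_s,\mu_s)$ holds the payoff to at most $(-1+\eps)(T-t)$, and it does not observe the action drawn from $\mu_s$. The same is true with the players exchanged.
\end{rem}

\begin{proof}[Proof of Theorem \ref{Main}]
Statement 3 implies statements 1 and 2, by case (a) of Theorem \ref{Verification}. If statement 3 fails, consider the game of Theorem \ref{Examples}, item 1. Isaacs' condition is attained, but there is no value, and hence no saddle point. So statements 1 and 2 both fail.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmSigma}]
Assume statement 2. For $p\in\Q^d$ and $c\in\Q$, apply (D4) to the co-analytic set
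\[
\{(\xi,u_1):H_{CV}(\xi,p,u_1,u_2)\ge c\ \text{ for all }u_2\}.
\]
We obtain a function $\psi$ whose domain contains $\{H^-(\cdot,p)>c\}$. Its domain, and the preimages under $\psi$ of open sets, are $\Sig$, hence measurable. So $\psi$ agrees a.e.\ on its domain with some $z_1\in\shz_1$. Therefore $\widehat H^-(\cdot,p)\ge c$ a.e.\ on $\{H^-(\cdot,p)>c\}$. With \eqref{chain}, this gives $\widehat H^-(\xi,\cdot)=H^-(\xi,\cdot)$ for a.e.\ $\xi$. The same holds for $H^+$, and statement 1 follows from Theorem \ref{ThmValues}.

Assume statement 1. Let $A\subset I$ be $\Sig$, and write it as the projection of a co-analytic set $R\subset I\times\shc$. Consider the game with $d=1$, $\sigma=1$ and $f=g=0$, in which Player 1 chooses a claim, Player 2 chooses a challenge, and $l=\varphi$. By \eqref{score}, $H^-(s,x,p)=\1_A(\tanh x)$. By assumption this function is a.e.\ equal to the measurable function $-\shl V^-$. By Fubini's theorem, $A$ is measurable. Statement 2 follows by covering $\R$ with translates of $I$.
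\end{proof}

\section{The case of non-anticipating strategies}\label{S4}

We now show that the same axiom governs the formulation of \cite{EK,FS}. Hypothesis \ref{HypA} is replaced by the following one, which allows a controlled and degenerate diffusion.

\begin{hypothesis}\label{HypB}
The functions $f$, $\sigma$ and $l$ are defined on $E\times U_1\times U_2$, with values in $\R^d$, $\R^{d\times m}$ and $\R$. They are Borel, bounded by a constant $C_0$, and $C_0$-Lipschitz in $x$. The function $g$ is bounded and Lipschitz.
\end{hypothesis}

We work on the Wiener space of an $m$-dimensional Brownian motion, and fix the initial condition $y_0=x$. A \emph{control} of Player $i$ is a progressively measurable $U_i$-valued process. Controls which agree $ds\otimes d\mathbb P$-almost everywhere are identified. The state solves
\[
dy_s=f(s,y_s,u_1(s),u_2(s))\,ds+\sigma(s,y_s,u_1(s),u_2(s))\,dW_s,
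\]
and the payoff $J(u_1,u_2)$ is defined as in \eqref{payoff}. A \emph{strategy} of a player maps the controls of the opponent to his own controls. It must send controls which agree on an interval $[0,s]$ to controls which agree on $[0,s]$. With $\alpha$ and $\beta$ ranging over the strategies of Players 1 and 2, the values are
\[
\mathcal V^-=\inf_\beta\sup_{u_1}J(u_1,\beta[u_1]),\qquad
\mathcal V^+=\sup_\alpha\inf_{u_2}J(\alpha[u_2],u_2).
\]

Let $\Theta$ be the set of triples $\theta=(f,\sigma,l)$ of functions of $x$ alone, bounded by $C_0$ and $C_0$-Lipschitz. It is compact for the distance $\sup_x|\theta(x)-\theta'(x)|/(1+|x|)$. The data define a Borel map $\vartheta:[0,T]\times U_1\times U_2\to\Theta$. For $\theta\in\Theta$ and $\zeta=(x,p,M)$, with $M$ a symmetric matrix, put
\[
L^\theta(\zeta)=\tfrac12\mathrm{Tr}[\sigma\sigma^\top(x)M]+\langle f(x),p\rangle+l(x).
\]
\emph{Isaacs' condition} now means that, for all $s$ and $\zeta$,
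\[
\sup_{u_1}\inf_{u_2}L^{\vartheta(s,u_1,u_2)}(\zeta)=\inf_{u_2}\sup_{u_1}L^{\vartheta(s,u_1,u_2)}(\zeta)=:H(s,\zeta).
\]

\begin{thm}\label{ThmEK}
\begin{enumerate}
\item Assume Hypothesis \ref{HypB}, Isaacs' condition, and one of the alternatives (a), (b), (c) of Theorem \ref{Verification}, where (b) now also concerns $\sigma$. Then $\mathcal V^+=\mathcal V^-$.
\item If (M) fails, there is a game fulfilling Hypothesis \ref{HypB} and Isaacs' condition for which $\mathcal V^\pm=\pm T$. In this game $f$, $\sigma$ and $g$ vanish, and $l$ is independent of $x$ and of Baire class two.
\end{enumerate}
In particular, Isaacs' condition implies $\mathcal V^+=\mathcal V^-$ for all games fulfilling Hypothesis \ref{HypB} if and only if (M) holds.
\end{thm}

We reduce item 1 to the following case of the theorem of Fleming and Souganidis \cite{FS}. Suppose that Hypothesis \ref{HypB} holds, that the control sets are finite, and that the data are also Lipschitz in time. Then $\mathcal V^-=w(0,x)$, where $w$ is the unique bounded uniformly continuous viscosity solution of
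\[
\partial_sw+\max_{u_1}\min_{u_2}L^{\vartheta(s,u_1,u_2)}(x,\partial_xw,\partial_{xx}w)=0,\qquad w(T,\cdot)=g.
\]
The bound and the modulus of continuity of $w$ depend only on $C_0$, $T$, $g$ and the dimensions. We also use the stability of viscosity solutions, and their uniqueness for sup-inf Hamiltonians with uniformly bounded and Lipschitz coefficients, see \cite{CIL,Is}.

\begin{proof}[Proof of Theorem \ref{ThmEK}]
We prove item 1 in three steps.

\medskip
\emph{Step 1: what each player can enforce measurably.}
Apply Proposition \ref{PropSelect} on $D=[0,T]$ to $h=L^{\vartheta}(\zeta)$, for every rational $\zeta$ and every $\eps=1/n$. Enumerate the resulting Borel maps as $z_1^i,z_2^i$, $i\ge1$. Define the elements of $\shk(\Theta)$
\[
S_1^i(s)=\overline{\vartheta(s,z_1^i(s),U_2)},\qquad S_2^i(s)=\overline{\vartheta(s,U_1,z_2^i(s))}.
\]
The set of times at which one of these sets meets a given open set is analytic. Hence they are Lebesgue measurable functions of $s$. So are the elements of $\shk(\shk(\Theta))$
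\[
\sha_s=\overline{\{S_1^i(s):i\ge1\}},\qquad\shb_s=\overline{\{S_2^i(s):i\ge1\}}.
\]
By the choice of the selections, for a.e.\ $s$,
\begin{equation}\label{AB}
\max_{S\in\sha_s}\min_{\theta\in S}L^\theta(\zeta)=H(s,\zeta)=\min_{S\in\shb_s}\max_{\theta\in S}L^\theta(\zeta).
\end{equation}
This holds first for rational $\zeta$, and then for all $\zeta$ by continuity.

\medskip
\emph{Step 2: two finite games.}
Fix $\eps\in]0,1[$. By Lusin's theorem there is a partition of $[0,T]$ into finitely many intervals $I_j$, with times $s_j$ at which \eqref{AB} holds, such that
\begin{equation}\label{close}
\mathrm{dist}(\sha_s,\sha_{s_j})<\eps,\qquad\mathrm{dist}(\shb_s,\shb_{s_j})<\eps,\qquad s\in I_j,
\end{equation}
except on a set of times of measure less than $\eps$. Let $r:[0,T]\to[0,1]$ be Lipschitz, zero at the endpoints of the $I_j$, and equal to $1$ except on a set of measure less than $\eps$. Choose a Borel set $\Sigma\subset[0,T]$, with complement of measure at most $2\eps$, on which \eqref{close} holds, $r=1$, and all the maps $S_1^i,S_2^i$ are Borel.

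Put $\Psi(s,\zeta)=r(s)^2H(s_j,\zeta)$ for $s\in I_j$. For $\theta=(f,\sigma,l)$ write $r\star\theta=(r^2f,r\sigma,r^2l)$, so that $L^{r\star\theta}=r^2L^\theta$.

Let $0<\eta<\eps$. Choose an integer $n$ and elements $\theta^j_{ab},\bar\theta^j_{cb}$ of $\Theta$, with $a,b,c\in\{1,\dots,n\}$, as follows. The family of sets $\{\theta^j_{ab}:b\le n\}$, $a\le n$, is within $\eta$ of $\sha_{s_j}$. The family of sets $\{\bar\theta^j_{cb}:c\le n\}$, $b\le n$, is within $\eta$ of $\shb_{s_j}$. We define two games with terminal cost $g$.
\begin{itemize}
\item In $\mathcal G'$, the actions of Players 1 and 2 are $a$ and $b$. The coefficients on $I_j$ are $r(s)\star\theta^j_{ab}$.
\item In $\mathcal G''$, the action of Player 1 is a map $\gamma$ of $\{1,\dots,n\}$ into itself, and that of Player 2 is $b$. The coefficients on $I_j$ are $r(s)\star\bar\theta^j_{\gamma(b)\,b}$.
\end{itemize}
The data of both games are Lipschitz in time. Their lower Hamiltonians on $I_j$ are, respectively,
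\[
r^2\max_a\min_bL^{\theta^j_{ab}}\qquad\text{and}\qquad
r^2\max_\gamma\min_bL^{\bar\theta^j_{\gamma(b)\,b}}=r^2\min_b\max_cL^{\bar\theta^j_{cb}} .
\]
By \eqref{AB}, both converge locally uniformly to $\Psi$ as $\eta\to0$. By equicontinuity, stability and uniqueness, the lower values of $\mathcal G'$ and $\mathcal G''$ converge to the same number $w_\eps$. It is the value at $(0,x)$ of the viscosity solution with Hamiltonian $\Psi$ and terminal condition $g$.

\medskip
\emph{Step 3: comparison with the original game.}
Consider two progressively measurable $\Theta$-valued processes which are at distance at most $3\eps$ for $s\in\Sigma$. Use each of them as the coefficients of the state equation and of the payoff. By Gronwall's lemma, the two payoffs differ by at most $C\sqrt\eps$, where $C$ is independent of $\eps$ and $\eta$.

For $s\in\Sigma\cap I_j$, let $i(s,a)$ be the first index $i$ such that $S^i_1(s)$ is within $3\eps$ of $\{\theta^j_{ab}:b\le n\}$. Let $i'(s,b)$ be the first index $i$ such that $S^i_2(s)$ is within $3\eps$ of $\{\bar\theta^j_{cb}:c\le n\}$. These indices exist by \eqref{close}. Outside $\Sigma$ we set them equal to $1$. They are Borel in $s$.

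Let $\beta$ be a strategy of Player 2 in the original game. With a control $(a_s)$ of $\mathcal G'$ associate the control $u_1(s)=z_1^{i(s,a_s)}(s)$. Let $\beta'[a]_s$ be the first $b$ which minimizes the distance from $\theta^j_{a_sb}$ to $\vartheta(s,u_1(s),\beta[u_1]_s)$. This defines a strategy in $\mathcal G'$, and the minimal distance is at most $3\eps$ on $\Sigma$. Hence $\sup_{u_1}J(u_1,\beta[u_1])$ is at least the lower value of $\mathcal G'$ minus $C\sqrt\eps$. Letting $\eta\to0$, we get $\mathcal V^-\ge w_\eps-C\sqrt\eps$.

Let $\beta''$ be a strategy of Player 2 in $\mathcal G''$. Given a control $u_1$ of the original game, let $\gamma_s(b)$ be the first $c$ which minimizes the distance from $\bar\theta^j_{cb}$ to $\vartheta\big(s,u_1(s),z_2^{i'(s,b)}(s)\big)$. Put $b_s=\beta''[\gamma]_s$ and $\beta[u_1]_s=z_2^{i'(s,b_s)}(s)$. This defines a strategy in the original game. The coefficients realized in the two games are again within $3\eps$ on $\Sigma$. Hence $\mathcal V^-$ is at most the lower value of $\mathcal G''$ plus $C\sqrt\eps$. Letting $\eta\to0$, we get $\mathcal V^-\le w_\eps+C\sqrt\eps$.

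Thus $|\mathcal V^--w_\eps|\le C\sqrt\eps$. Now exchange the players and change the signs of $l$ and $g$, keeping $I_j$, $s_j$ and $r$. This replaces $\mathcal V^-$ by $-\mathcal V^+$ and $w_\eps$ by $-w_\eps$. So $|\mathcal V^+-w_\eps|\le C\sqrt\eps$ as well. Since $\eps$ is arbitrary, item 1 is proved.

\medskip
For item 2, take $R$ from Lemma \ref{LemR} and let $l(s,x,u_1,u_2)=l_R(s,u_1,u_2)$. Thus time plays the role that the state had in \eqref{lR}. Isaacs' condition holds by \eqref{totalsaddle}. Set $\beta[u_1]_s=\rho_\eps(s,\delta_{u_1(s)})$. Since $\rho_\eps$ is universally measurable, this process agrees $ds\otimes d\mathbb P$-almost everywhere with a progressively measurable one, and $\beta$ is a strategy. Lemma \ref{LemReply}, applied on $[0,T]\times\Omega$ with $X=s$, gives $J(u_1,\beta[u_1])\le(-1+\eps)T$ for every $u_1$. Hence $\mathcal V^-=-T$. By antisymmetry, $\mathcal V^+=T$.
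\end{proof}

\end{document}
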